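# Scoring DAGs by Their Confounders: Dense Unobserved Confounding Breaks Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for causal discovery under dense unobserved confounding shrink or delete the leading principal components of the data. In a linear Gaussian model with unknown noise variances, the deconfounded covariance determines the graph only up to Markov equivalence. We show that the deleted components can determine the rest. When the direct effects of the confounders are independent Gaussian variables, each confounder supplies one sample from a second environment. This sample is informative where adjacent variables differ in their ratio of confounding to noise. We determine how many confounders are needed in bounded-degree, well-conditioned models on $p$ variables, under separation conditions. One confounder orients all but $O(\log p)$ edges of a tree. Two orient every edge that cannot be reversed without reversing order $\log p$ others. Orienting all well-separated parts of the graph, with no wrong arrow elsewhere, has a sharp threshold of order $\log p$, whose constant we compute. All estimators run in polynomial time on a single observational data set with far fewer samples than variables.

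## 1 Introduction

Unobserved confounding is normally treated as a loss of causal information. This paper studies a setting in which it adds information. We consider the model of Bellot and van der Schaar [1],

$$X=WX+BH+E,\tag{1}$$

where $X\in\mathbb R^p$ is observed, $W$ is the weight matrix of a sparse directed acyclic graph (DAG), $E$ is Gaussian noise, and $q$ hidden variables $H$ act through a dense random matrix $B$.

Such confounders dominate the leading principal components. The Deconfounded Score method of [1] shrinks these components and scores DAGs on the adjusted data. Even a perfect adjustment returns an ordinary Gaussian model, in which many edges cannot be oriented unless the noise variances are restricted.

We ask the complementary question: *what do the discarded components say about the direction of the edges?*

These components estimate the total effects $\Gamma=(I-W)^{-1}B$, which satisfy

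$$\Gamma=W\Gamma+B.\tag{2}$$

If the entries of $B$ are independent, every column of $\Gamma$ is a draw from the same causal model with different noise. The number of confounders therefore acts as a sample size.

### 1.1 Contributions

1. We propose to select, within the equivalence class, the DAG that requires the least total confounding. For $q$ above a constant, it misorients an edge with probability at most $e^{-cq\ell}+O(1/p)$. Here $\ell$ is the smallest number of reversals that reverses this edge within the class. The exponent is optimal up to a constant factor (Theorems 1 and 3).

2. We show that very few confounders are already useful. One suffices for all but $O(\log p)$ edges of a tree, and the logarithm is necessary. In any bounded-degree DAG, two suffice for all edges with $\ell\ge C\log p$ (Theorems 1 and 3).

3. We find the sharp threshold for orienting every chain component whose edges have contrast at least $\kappa$, defined in (4), while making no error elsewhere (Theorem 2):
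$$q^\star=\frac{2\log p}{\log\frac{1+\sqrt{1+\kappa}}{2}} .$$

### 1.2 Related work

For linear models with dense confounding, Frot et al. [2] and Shah et al. [3] recover the Markov equivalence class. Bellot and van der Schaar [1] target the minimum-trace DAG, which can differ from the causal DAG when noise variances are unequal. Yu and Honorio [4] recover the DAG under an inequality on the noise variances, with a sample size at least of order $qp$. Other approaches use nonlinearity [5], non-Gaussian noise [6] or heteroscedasticity [7]. We orient edges that would not be identifiable if the confounders were absent, and we allow $n\ll p$. We know of no earlier result that obtains orientations from dense loadings.

Several ingredients are borrowed. That a second environment can orient edges is well known [8–11]. Our test in Section 3.4 is a version of the regression invariance test of Ghassami et al. [9], who also note that proportional changes of the noise variances are uninformative. Those papers require data from several environments. Here the second environment is extracted from one data set and may contain a single sample.

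Treating confounder effects as generic vectors follows Janzing and Schölkopf [12] and [1]. Lemma 3 is a factor-model estimate of the kind developed in [13]. Selecting among rotations by a non-quadratic contrast is the idea behind independent component analysis and LiNGAM [14]. Covered edges, which govern the number of confounders we need, also govern the number of interventions needed to verify a DAG [15].

## 2 Problem formulation

Let $G$ be the DAG with an edge $k\to j$ whenever $w_{jk}\ne0$, and let $\mathrm{Pa}(j)$ be the parents of $j$. The errors $E_j\sim N(0,\sigma_j^2)$ are independent, with unknown variances. Then $n$ observations of (1) form the matrix

$$\mathbf X=\mathbf H\Gamma^\top+\mathbf Z,\tag{3}$$

where the rows of $\mathbf Z$ are independent copies of $Z=(I-W)^{-1}E\sim N(0,\Sigma)$. We write $b_j,\gamma_j\in\mathbb R^q$ for the rows of $B$ and $\Gamma$.

**Assumption 1** (Independent dense loadings). *The rows $b_j\sim N(0,\tau_j^2I_q)$ are independent of each other and of $\mathbf Z$, with unknown $\tau_j$. The matrix $\mathbf H\in\mathbb R^{n\times q}$ is fixed and has $\sigma_{\min}(\mathbf H)\ge\sqrt n/M$.*

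A random $\mathbf H$ independent of $(B,\mathbf Z)$ is handled by conditioning. The simulations in [1] take $\tau_j=1$. We call $\theta_j=\tau_j^2/\sigma_j^2$ the *exposure* of variable $j$.

**Assumption 2** (Regularity). *$G$ has maximum degree at most $\Delta$. The eigenvalues of $\Sigma$ and the exposures lie in $[1/M,M]$.*

Constants $c,C>0$ depend only on $M$ and $\Delta$ unless stated otherwise. The columns of $\Gamma$ are independent $N(0,\Omega)$ vectors, with $M^{-1}\Sigma\preceq\Omega\preceq M\Sigma$.

### 2.1 The challenge of Markov equivalence

Let $\mathcal M$ be the class of DAGs with the same skeleton and v-structures as $G$. An edge is *reversible* if its direction varies within $\mathcal M$. The connected components of the reversible edges are the *chain components*. We use three classical facts.

- **(G1)** [16] Each chain component $\mathcal C$ is an induced chordal subgraph. Its vertices share the same set $\mathrm{Pa}(\mathcal C)$ of outside parents. The members of $\mathcal M$ are obtained by choosing independently in each component a *valid* orientation, meaning one with no cycle and no v-structure.
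- **(G2)** [17] Call $j\to k$ *covered* if $\mathrm{Pa}(k)=\mathrm{Pa}(j)\cup\{j\}$. Reversing a covered edge stays in $\mathcal M$. If two members differ on the edge set $R$, one is reached from the other by reversing each edge of $R$ once, at a time when it is covered.
- **(G3)** [18] In a connected chordal graph, minimal vertex separators are cliques, and every vertex is parentless in some valid orientation.

A *move* is a nonempty connected edge set $R$ whose reversal turns $G$ into a member $G^R$ of $\mathcal M$. The *depth* $\ell(e)$ of a reversible edge is the size of the smallest move containing it. Let $\nu$ be the number of covered edges of $G$.

**Lemma 1.** *The members of $\mathcal M$ are exactly the graphs obtained from $G$ by reversing a union of vertex-disjoint moves. Every move contains a covered edge of $G$.*

*Proof.* Whether an edge is covered depends only on the parent sets of its ends, and its reversal changes only those sets. Sequences of covered reversals on disjoint vertex sets can therefore be separated or concatenated. Apply this to the sequence in (G2) and the connected components of $R$. The first edge reversed in each component is covered in $G$. ∎

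We take $\mathcal M$ as given. Section 3.5 explains how to obtain it from the same data.

### 2.2 The challenge of unknown noise variances

For $G'\in\mathcal M$, regress each $Z_j$ on its parents in $G'$. This gives weights $W'$ and residual variances $\sigma_j'^2$ that reproduce $\Sigma$. With $B'=(I-W')\Gamma$, they also reproduce (3). No guarantee can therefore hold for every fixed $B$, and our probabilities include the draw of $B$.

The information about a reversible edge $j\to k$ is measured by its *contrast*

$$\kappa_{jk}=\frac{(\theta_j-\theta_k)^2}{\theta_j\theta_k}\cdot\frac{t}{(1+t)^2},\qquad t=\frac{w_{kj}^2\sigma_j^2}{\sigma_k^2}.\tag{4}$$

Exposures and contrasts do not depend on the units of the variables.

For example, take $1\to2$ with weight $1/2$, noise variances $(4,1)$ and $\tau_1=\tau_2=1$. The reversed graph has noise variances $(2,2)$, so the minimum-trace DAG is wrong. The contrast is $9/16$, and our results recover the true direction.

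## 3 Scoring DAGs by their confounders

We first show that the causal DAG requires the least confounding in expectation. We then turn this into estimators.

### 3.1 The asymmetry of loadings

Equip the span of $Z_1,\dots,Z_p$ with the covariance inner product. For $G'\in\mathcal M$, define the standardized residuals and the implied direct loadings

$$\epsilon'_j=\frac{Z_j-\sum_kw'_{jk}Z_k}{\sigma'_j},\qquad u'_j=\frac{\gamma_j-\sum_kw'_{jk}\gamma_k}{\sigma'_j}.$$

Unprimed symbols refer to $G$, so the $u_j=b_j/\sigma_j\sim N(0,\theta_jI_q)$ are independent. Put $Q_{jk}=\langle\epsilon'_j,\epsilon_k\rangle$ and $\mu_q=\mathbb E\|N(0,I_q)\|\ge\sqrt{q/2}$.

**Lemma 2.** *The matrix $Q$ is orthogonal, and it is the identity on vertices whose parents are unchanged. Moreover $u'_j=\sum_kQ_{jk}u_k$, and*

$$\mathbb E\sum_j\big(\|u'_j\|-\|u_j\|\big)\ \ge\ \frac{\mu_q}{2\sqrt M}\sum_j\sum_{k<l}Q_{jk}^2Q_{jl}^2\big(\sqrt{\theta_k}-\sqrt{\theta_l}\big)^2.\tag{5}$$

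*Proof.* The law of $Z$ is Markov to both graphs, so both systems of residuals are orthonormal bases. The linear map $Z_j\mapsto\gamma_j$ sends $\epsilon_j$ to $u_j$ and $\epsilon'_j$ to $u'_j$. This proves the first claims.

Let $\bar\theta_j=\sum_kQ_{jk}^2\theta_k$ and $m_j=\sum_kQ_{jk}^2\sqrt{\theta_k}$. Since $(Q_{jk}^2)$ is doubly stochastic, the left side of (5) equals $\mu_q\sum_j(\bar\theta_j^{1/2}-m_j)$. Each bracket is at least $(\bar\theta_j-m_j^2)/(2\sqrt M)$. The variance $\bar\theta_j-m_j^2$ is the inner sum in (5). ∎

In contrast, $\sum_j\|u'_j\|^2$ is constant on $\mathcal M$, so a ridge penalty on the standardized loadings carries no information about direction. If all exposures are equal, the law of $\Gamma$ itself is the same throughout $\mathcal M$.

### 3.2 Reading the loadings from the spectrum

Let $\mathbf U\mathbf D\mathbf V^\top$ be the part of the singular value decomposition of $\mathbf X$ with singular values above $n^{1/4}p^{1/2}$. Put $\tilde{\mathbf X}=\mathbf X-\mathbf U\mathbf D\mathbf V^\top$ and $\hat\Sigma=\tilde{\mathbf X}^\top\tilde{\mathbf X}/n$. Let $\hat\gamma_j$ be row $j$ of $\sqrt p\,\mathbf V$, and set $\delta=\sqrt{(q+\log p)/n}$.

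**Lemma 3.** *Suppose Assumptions 1 and 2 hold and $C(q+\log p)\le n\le p$. Let $\lambda=(\operatorname{tr}\Omega/p)^{1/2}$. On an event $\mathcal E$ of probability at least $1-C/p$, the matrix $\mathbf V$ has $q$ columns, and there is an orthogonal matrix $O$ such that, for all $j,k$,*

$$|\hat\Sigma_{jk}-\Sigma_{jk}|\le C\delta,\qquad \|\lambda O\hat\gamma_j-\gamma_j\|\le C\delta(1+\|\gamma_j\|).$$

The proof is in Appendix A.1. On $\mathcal E$, coefficients and residual variances of regressions on at most $\Delta+1$ variables, computed from $\hat\Sigma$, are also accurate to $C\delta$.

### 3.3 A least-confounding score function

Let $\hat w'_{jk}$ and $\hat\sigma'_j$ be the parameters of $G'$ fitted from $\hat\Sigma$. Define

$$\hat G\in\operatorname*{argmin}_{G'\in\mathcal M}\mathcal S(G'),\qquad \mathcal S(G')=\sum_{j=1}^p\frac{\|\hat\gamma_j-\sum_k\hat w'_{jk}\hat\gamma_k\|}{\hat\sigma'_j}.$$

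**Assumption 3** (Separation). *Every member of $\mathcal M$ has all its edge weights at least $1/M$ in absolute value. Across every reversible edge, $|\theta_j-\theta_k|\ge1/M$.*

**Theorem 1** (Few confounders). *Suppose Assumptions 1–3 hold and $C(q+\log p)\le n\le p$.*

*(a) There is $q_0=q_0(M,\Delta)$ such that, for $q\ge q_0$ and every reversible edge $e$,*

$$\mathbb P(\hat G\text{ misorients }e)\le e^{-cq\ell(e)}+C/p,\qquad \mathbb P(\hat G\ne G)\le\nu e^{-cq}+C/p.$$

*(b) For every $q\ge1$, with probability at least $1-C/p$, $\hat G$ misorients at most $C(\log p)/q$ edges in each chain component that is a tree.*

*(c) For every $q\ge2$, there is a polynomial-time estimator, depending on $M$ and $\Delta$, that with probability at least $1-C/p$ correctly orients all edges with $\ell(e)\ge C(\log p)/q$.*

The proof is in Appendix A.2.

Consider a tree directed away from its root. Without confounding, none of its edges can be oriented. By (b), one confounder orients all but $O(\log p)$ of them. Since $\nu\le\Delta$, part (a) recovers a large tree exactly, with probability $0.99$, from a number of confounders that does not grow with $p$.

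### 3.4 A sharp guarantee on recovery of $G$

Assumption 3 may hold in only part of the graph. We now drop it and allow the method to abstain. Call a partial orientation *$\kappa$-correct* if it has no wrong arrow and it fully orients every chain component whose edges all have contrast at least $\kappa$.

For a vertex $j$ and a set $P$ of its neighbours, let $\hat\beta$ be the coefficients of $j$ on $P$ computed from $\hat\Sigma$. Define

$$\hat T(j,P)=\frac{\|\hat\gamma_j-\sum_{k\in P}\hat\beta_k\hat\gamma_k\|^2}{\min_\alpha\|\hat\gamma_j-\sum_{k\in P}\alpha_k\hat\gamma_k\|^2}.$$

The pair $(j,P)$ *passes* if $\hat T\le(1+\eta)p^{2/q}$, where $\eta=q^{-1/2}+\delta^{1/2}$. Let $T$ be the same ratio computed from $\Sigma$ and $\Gamma$. Let $T_\infty$ be its population version, in which squared norms are replaced by variances under $\Omega$.

A *family* of a member of $\mathcal M$ is a pair $(j,\mathrm{Pa}(j))$. An *exchange* is a pair $(j,\mathrm{Pa}(j)\cup K)$ such that:

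- $K$ is a nonempty set of children of $j$;
- $K^+=K\cup\{j\}$ is a clique inside one chain component;
- all parents of $K$ lie in $\mathrm{Pa}(j)\cup K^+$.

Write $N_V(j)$ for the neighbours of $j$ in $V$. The next lemma shows that every wrong DAG, however many edges it reverses, violates invariance at one vertex by at least the smallest contrast in the component.

**Lemma 4.** *Let $G_1,G_2\in\mathcal M$ and let $\mathcal C$ be a chain component.*

*(a) Suppose $V\subseteq\mathcal C$ contains all $G_1$-parents in $\mathcal C$ of its members. If $j\in V$ and $N_V(j)$ is a clique, then $(j,\mathrm{Pa}(\mathcal C)\cup N_V(j))$ is a family or an exchange of $G_1$.*

*(b) If $G_1$ and $G_2$ differ on $\mathcal C$, some family of $G_2$ in $\mathcal C$ is an exchange of $G_1$.*

*(c) If all contrasts in $\mathcal C$ are at least $\kappa$, every exchange of $G$ in $\mathcal C$ has $T_\infty\ge1+\kappa$.*

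*Proof.* (a) Let $K$ be the children of $j$ in $V$. If $K$ is empty, the pair is a family. Otherwise let $l\ne j$ be a parent in $\mathcal C$ of some $k\in K$. Then $l\in V$, and $l$ is adjacent to $j$ because $l\to k\leftarrow j$ is not a v-structure. So the pair is an exchange.

(b) Start with $V=\mathcal C$ and delete vertices in reverse topological order of $G_2$. Each step produces a family of $G_2$ whose parents in $V$ form a clique. If it is also a family of $G_1$, the deleted vertex has no $G_1$-child in $V$, so the hypothesis on $V$ in (a) is preserved. Apply (a) at the first step where it is not a family of $G_1$.

(c) Let $Y$ follow the structural equations with weights $W$ and independent Gaussian errors $e_k$ of variance $v_k$. Given $Y_{\mathrm{Pa}(j)}$, the density of $Y_{K^+}$ is proportional to $\exp(-\sum_{k\in K^+}e_k^2/2v_k)$. Put $a_j=1$, and $a_k=-w_{kj}$ for $k\in K$. Completing the square in $Y_j$ shows that its residual given $Y_{\mathrm{Pa}(j)\cup K}$ is

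$$\frac{\sum_k a_ke_k/v_k}{\sum_k a_k^2/v_k},\qquad\text{with variance}\quad\Big(\sum_k a_k^2/v_k\Big)^{-1}.$$

Take the coefficients from $v_k=\sigma_k^2$, and evaluate variances with $v_k=\tau_k^2$. Writing $t_k=a_k^2\sigma_j^2/\sigma_k^2$ and $g_{kl}=(\theta_k-\theta_l)^2/(\theta_k\theta_l)$, with sums over $K^+$, we get

$$T_\infty=\frac{(\sum t_k\theta_k)(\sum t_k/\theta_k)}{(\sum t_k)^2}=1+\frac{\sum_{k<l}t_kt_lg_{kl}}{(\sum t_k)^2}.$$

Here $t_j=1$. For $k\in K$, (4) gives $t_kg_{jk}\ge\kappa(1+t_k)^2$. For distinct $k,l\in K$ it gives $g_{kl}\ge4\kappa$, since $t/(1+t)^2\le1/4$. The last numerator is therefore at least

$$\kappa\Big[\sum_{k\in K}(1+t_k)^2+4\sum_{k<l\text{ in }K}t_kt_l\Big]\ge\kappa\Big(1+\sum_{k\in K}t_k\Big)^2.\qquad∎$$

**Certified peeling.** Treat each chain component $\mathcal C$ as follows. The first step is the sink elimination of Dor and Tarsi [19] with a test added.

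1. Set $V=\mathcal C$. While $V$ is nonempty, find $j\in V$ such that $N_V(j)$ is a clique and $(j,\mathrm{Pa}(\mathcal C)\cup N_V(j))$ passes. Direct the edges from $N_V(j)$ into $j$, and delete $j$. If there is no such $j$, leave $\mathcal C$ unoriented.
2. Keep the resulting orientation if none of its exchanges passes. Otherwise leave $\mathcal C$ unoriented.

The procedure does not use $\kappa$ or $M$.

**Theorem 2** (Sharp threshold). *Fix $\kappa>0$, $\varepsilon\in(0,1)$, $M$ and $\Delta$, and let $p\to\infty$ under Assumptions 1 and 2. Put*

$$J=\tfrac12\log\frac{1+\sqrt{1+\kappa}}2,\qquad q^\star=\frac{\log p}{J}.$$

*(a) If $q\ge(1+\varepsilon)q^\star$, $n/q\to\infty$ and $n\le p$, certified peeling is $\kappa$-correct with probability tending to one, uniformly over the models. In particular it returns $G$ if all contrasts are at least $\kappa$.*

*(b) If $q\le(1-\varepsilon)q^\star$ and $M$ is large enough in terms of $\kappa$, the worst-case probability that any estimator is $\kappa$-correct tends to zero, for every $n$.*

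*(c) Let $\kappa\le1$ and $M\ge3$. Even if all contrasts are known to equal $\kappa$, the worst-case probability of recovering $G$ tends to zero when*

$$q\le(1-\varepsilon)\frac{2\log p}{\log(1+\kappa(1+\kappa)/4)}.$$

The proof is in Appendix A.3. As $\kappa\to0$, both thresholds are asymptotic to $(8/\kappa)\log p$. For weak contrasts the constant is therefore sharp for plain exact recovery as well.

### 3.5 Practical algorithms

The class $\mathcal M$ can be exponentially large, but $\mathcal S$ can be minimized in polynomial time. Following [20], we split the orientations of a component by their *source*, a vertex with no parent in the component.

**Lemma 5.** *Consider a valid orientation of $\mathcal C$ with source $s$, and divide $\mathcal C$ into layers by distance from $s$.*

*(a) Every induced path from $s$ is directed away from $s$. Hence the source is unique, and edges between layers point outwards.*

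*(b) Group the vertices other than $s$ by their set of neighbours in the previous layer. Each group has at most $\Delta$ vertices, and two valid orientations with source $s$ differ only inside groups.*

*(c) For every $s'\in\mathcal C$, some valid orientation with source $s'$ differs from the given one in at most $\Delta^2\operatorname{dist}(s,s')$ edges.*

*Proof.* (a) The first edge leaves $s$, and the first edge pointing backwards would form a v-structure.

(b) The vertices of a group have a common neighbour. If $u\to v$ lies within a layer, every neighbour of $v$ in the previous layer is a parent of $v$, and so is adjacent to $u$. An edge that occurs in both directions therefore lies in a group.

(c) If $s'$ is adjacent to $s$, use (G3) to reorient the subgraph on $s$ and its neighbours with source $s'$. No edge of $\mathcal C$ enters this subgraph, so the result is valid. Repeat along a shortest path. ∎

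To minimize $\mathcal S$, try every source in every component. Start from any valid orientation with that source, and optimize each group by enumeration. By the proof of Lemma 1 the groups can be changed independently, and they affect disjoint terms of $\mathcal S$.

The class itself can be learned under the usual faithfulness margin. Consider conditioning sets of size at most $\Delta$. Suppose that partial correlations of $Z$ are at least $1/M$ in absolute value for adjacent pairs, and for the ends of unshielded triples left open by the conditioning set. The PC algorithm needs only these dependences [21]. On $\mathcal E$, all partial correlations of this order are estimated to within $C\delta$. So PC, run on $\hat\Sigma$ with threshold $1/(2M)$, returns $\mathcal M$, and our upper bounds hold with $\mathbf X$ as the only data.

## 4 Limits on any method

The rates in Theorem 1 cannot be improved. Fix $\Sigma$ and $\theta$, and let $\mathbb P_{G'}$ denote the model with these parameters and causal graph $G'\in\mathcal M$. Assumptions 2 and 3 hold for all of these models or for none.

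**Theorem 3** (Lower bounds). *Under Assumptions 1 and 2, the following hold for every $n$, even for estimators that know $\Sigma$, $\theta$ and $\Gamma$.*

*(a) If an estimator orients $e$ correctly with probability at least $1/2$ under every $\mathbb P_{G'}$, it misorients $e$ with probability at least $\frac14e^{-2M^2q\ell(e)}$ under $\mathbb P_G$.*

*(b) Every estimator $\tilde G$ has $\min_{G'\in\mathcal M}\mathbb P_{G'}(\tilde G=G')\le\exp(-c\nu e^{-Cq})$.*

*(c) Let $\Delta\ge3$ and $1\le q\le M/10$. There are arbitrarily large trees satisfying Assumptions 2 and 3 on which every estimator, for some choice of root, misorients at least $c\log p$ edges with probability at least $1/2$.*

The proof is in Appendix A.4. Combining (b) with Theorem 1(a), consider any class satisfying Assumptions 2 and 3 whose largest number of covered edges, $\nu_{\max}$, is large. Exact recovery over that class takes $\Theta(\log\nu_{\max})$ confounders.

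## 5 Conclusions

The principal components that spectral deconfounding removes are samples from a second environment. They orient edges that no amount of unconfounded Gaussian data could orient. The number of confounders needed is set by the depth of an edge, the number of covered edges and the contrast.

The gain rests on Assumption 1. The confounders must act on the mechanisms, with independent direct effects. A batch effect added only at measurement does not follow (2) with independent $b_j$. Our analysis also excludes hubs, and we report no experiments. We do not know whether Theorem 1(c) holds for $q=1$ when the chain components are not trees.

# Appendix

Section A.1 proves Lemma 3. Sections A.2, A.3 and A.4 prove Theorems 1, 2 and 3.

## A Proofs

### A.1 Proof of Lemma 3

Let $\omega=\operatorname{tr}\Omega\asymp p$. Let $z_j$ be column $j$ of $\mathbf Z$, and let $\Pi$ project onto the column space of $\mathbf H$. Define $\mathcal E$ as the event that, for all $j,k$,

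$$\|\mathbf Z\|\le C\sqrt p,\quad \|\Gamma^\top\Gamma/\omega-I\|\le C\delta,\quad |z_j^\top z_k/n-\Sigma_{jk}|\le C\delta,\quad \|\Pi z_j\|+\|\gamma_j\|\le C\sqrt n\,\delta.$$

Each bound fails with probability at most $C/p$ by standard Gaussian estimates [22]. For the second, apply Bernstein's inequality to $\|\Gamma x\|^2$ on a $1/4$-net of the unit sphere of $\mathbb R^q$, and use $n\le p$.

Let $d_1\ge d_2\ge\cdots$ be the singular values of $\mathbf X$. Weyl's inequality gives $d_{q+1}\le\|\mathbf Z\|\le C\sqrt p$ and $d_q\ge c\sqrt{np}$. So exactly $q$ components are selected.

Put $\hat\Pi=\mathbf U\mathbf U^\top$. The matrix $(I-\hat\Pi)\mathbf H\Gamma^\top=\tilde{\mathbf X}-(I-\hat\Pi)\mathbf Z$ has norm at most $2\|\mathbf Z\|$. Dividing by $\sigma_{\min}(\Gamma)$ gives $\|(I-\hat\Pi)\mathbf H\|\le C$. The two projections have equal rank, so

$$\|\hat\Pi-\Pi\|=\|(I-\hat\Pi)\Pi\|\le C/\sqrt n,\qquad\text{and hence}\qquad\|\hat\Pi z_j\|\le C\sqrt n\,\delta.$$

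Column $j$ of $\tilde{\mathbf X}$ is $z_j-\hat\Pi z_j+(I-\hat\Pi)\mathbf H\gamma_j$. It is within $C\sqrt n\,\delta$ of $z_j$, which proves the bound on $\hat\Sigma$.

Next put $N=\sqrt\omega\,\mathbf D^{-1}\mathbf U^\top\mathbf H$, so that

$$\mathbf V^\top=N\Gamma^\top/\sqrt\omega+\mathbf D^{-1}\mathbf U^\top\mathbf Z.$$

The last term has norm at most $C/\sqrt n$. The singular values of $\mathbf V$ equal $1$, and those of $\Gamma/\sqrt\omega$ are $1\pm C\delta$. Hence those of $N$ are $1\pm C\delta$, and $\|ON-I\|\le C\delta$ for some orthogonal $O$. Column $j$ of the display gives

$$\lambda\hat\gamma_j=N\gamma_j+\sqrt\omega\,\mathbf D^{-1}\mathbf U^\top z_j.$$

The last vector has norm at most $C\|\hat\Pi z_j\|/\sqrt n\le C\delta$. ∎

### A.2 Proof of Theorem 1

#### First step: the expected cost of a move is linear in its size

Let $R$ be a move with $m$ edges and vertex set $A$, and let $G'=G^R$. At least $m/\Delta$ vertices gain a parent. We show that each such vertex $j$ contributes at least $c$ to the double sum in (5).

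Let $h$ be the last vertex of $\mathrm{Pa}'(j)\cup\{j\}$ in a topological order of $G$. Since $j$ gains a true child as a parent, $h\ne j$. Thus $j\to h$ in $G$ and $h\to j$ in $G'$.

Every other $k\in\mathrm{Pa}'(j)$ is adjacent to $h$, since otherwise $k\to j\leftarrow h$ would be a new v-structure. So all of $\mathrm{Pa}'(j)\cup\{j\}$ except $h$ lies in $P=\mathrm{Pa}(h)$. Substituting the structural equation for $Z_h$ gives

$$\epsilon'_j=Q_{jh}\epsilon_h+r,\qquad r=\sum_{k\in P}\alpha_kZ_k,\qquad |Q_{jh}|=|w'_{jh}|\sigma_h/\sigma'_j\ge M^{-2}.$$

Because $h$ is a parent of $j$ in $G'$, we have $0=\langle\epsilon'_j,Z_h\rangle=Q_{jh}\sigma_h+\langle r,Z_h\rangle$. Therefore $\|r\|\ge c$ and $\|\alpha\|\ge c$.

For $l\in P$, $Q_{jl}=\sum_{k\in P}\alpha_k\langle Z_k,\epsilon_l\rangle$. The matrix $(\langle Z_k,\epsilon_l\rangle)_{k,l\in P}$ is triangular, has size at most $\Delta$, has bounded entries, and has diagonal $\sigma_k\ge M^{-1/2}$. Its inverse is bounded, so $|Q_{jl}|\ge c$ for some $l\in P$.

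By Lemma 2, $l$ and $h$ lie in $A$, and hence in one chain component. By (G1) the edge $l\to h$ is reversible, so $|\theta_l-\theta_h|\ge1/M$. Now (5) gives

$$\mathbb E\sum_{j\in A}(\|u'_j\|-\|u_j\|)\ge c\sqrt q\,m.$$

#### Second step: concentration, and parts (a) and (b)

Let $A^+$ consist of $A$ and its neighbours, so $|A^+|\le Cm$. On $\mathcal E$, Lemma 3 gives

$$\lambda\big(\mathcal S(G^R)-\mathcal S(G)\big)\ \ge\ f:=\sum_{j\in A}(\|u'_j\|-\|u_j\|)-C\delta\sum_{k\in A^+}(1+\|\gamma_k\|).$$

For $\delta$ below a constant, $\mathbb Ef\ge c\sqrt q\,m$. By Cauchy–Schwarz, $f$ is a $C\sqrt m$-Lipschitz function of the standard Gaussian matrix $\Omega^{-1/2}\Gamma$. Gaussian concentration yields, for every $q\ge1$,

$$\mathbb P\big(\mathcal E\text{ and }\mathcal S(G^R)\le\mathcal S(G)\big)\le e^{-cqm}.\tag{6}$$

By Lemma 1, $\hat G$ differs from $G$ by vertex-disjoint moves. Each can be undone separately, and their effects on $\mathcal S$ add. So each satisfies $\mathcal S(G^R)\le\mathcal S(G)$.

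At most $(2\Delta)^{2m}$ connected sets of $m$ edges contain a given edge, since each is traced by a walk of length at most $2m$ in the line graph. For $q\ge q_0$,

$$\sum_{m\ge\ell}(2\Delta)^{2m}e^{-cqm}\le e^{-cq\ell/2}.$$

Taking $\ell=\ell(e)$ proves the first bound in (a). Every move contains one of the $\nu$ covered edges, which proves the second.

In a tree component, a valid orientation is determined by its source. It differs from $G$ by a single move, the path between the two sources. All tree components together therefore have at most $p$ moves. A union bound in (6) proves (b).

#### Third step: separators point to the source

For $q\ge q_0$, part (c) follows from the second step by a union bound over edges on $\mathcal E$. Assume now that $2\le q<q_0$. Components with at most $\Delta$ vertices contain only edges of bounded depth, and can be ignored. A larger component $\mathcal C$ has no outside parents, by (G1) and the degree bound.

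Take $s,s'\in\mathcal C$ at distance $L\ge2$, and let $1\le t<L$. Among the vertices of $\mathcal C$ at distance more than $t$ from $s$, let $A_t$ be the connected component containing $s'$. Let $S_t$ be the set of neighbours of $A_t$ in $\mathcal C\setminus A_t$. It lies in layer $t$ and is a minimal separator of $s$ and $s'$, so it is a clique.

For $a\in A_t$, put $r_a=\gamma_a-\sum_{u\in S_t}\beta_u\gamma_u$, where $\beta$ are the regression coefficients of $Z_a$ on $Z_{S_t}$. Call $(a,u)$ a *probe* of $S_t$ if $u\in S_t$ and $a\in A_t$ is within distance two of $S_t$.

*Claim. If $s$ is the true source, $r_a$ and $\gamma_u$ are independent for every probe. If $s'$ is the true source, then for some probe their coordinatewise covariance is at least $c$ in absolute value.*

Suppose $s$ is the source. By Lemma 5(a), all edges between $S_t$ and $A_t$ point into $A_t$, and no vertex of $S_t$ descends from $A_t$. So $Z_a$ is a linear combination of $Z_{S_t}$ plus an independent combination of the errors in $A_t$. By (2), $r_a$ is the same combination of the $b_k$ with $k\in A_t$. This proves the first part.

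Suppose $s'$ is the source. Apply Lemma 5(a) to a shortest path from $s'$ to $u\in S_t$ inside $A_t\cup\{u\}$. It shows that $u$ has a parent in $A_t$. Parents are pairwise adjacent, so all parents of $u$ lie in $A_t\cup S_t$.

In a topological order, let $h$ be the last vertex of $S_t$, and let $v$ be its last parent in $A_t$. Then $K=S_t\cup\{v\}$ is a clique. Let $\Pi$ now denote projection onto the span of $Z_{S_t}$, and put $\Pi_{kl}=\langle\epsilon_k,\Pi\epsilon_l\rangle$ for $k,l\in K$.

This matrix has rank at most $|S_t|$, so it is singular. Its diagonal entries are at least $c$, because

$$\langle\epsilon_u,Z_u\rangle=\sigma_u\quad(u\in S_t),\qquad\Big\langle\epsilon_v,\ Z_h-\sum_{u\in S_t}w_{hu}Z_u\Big\rangle=w_{hv}\sigma_v.$$

A singular matrix is not strictly diagonally dominant, so $|\Pi_{kl}|\ge c$ for some $k\ne l$.

Let $[x,y]=\sum_i\theta_i\langle x,\epsilon_i\rangle\langle y,\epsilon_i\rangle$. This is the covariance under $\Omega$ of the corresponding linear combinations. We have

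$$(\theta_k-\theta_l)\Pi_{kl}=[\epsilon_k-\Pi\epsilon_k,\ \Pi\epsilon_l]-[\epsilon_l-\Pi\epsilon_l,\ \Pi\epsilon_k].$$

The left side is at least $c$ in absolute value. The residuals $\epsilon_k,\epsilon_l$ involve only $S_t$ and vertices of $A_t$ within distance two of it. So the right side is a bounded linear combination of boundedly many probe covariances. This proves the claim.

#### Fourth step: locating the source, and part (c)

For $x,y\in\mathbb R^q$ define

$$\psi(x,y)=\min(1,\|x\|)\min(1,\|y\|)\big(\cos^2\angle(x,y)-1/q\big).$$

This function is Lipschitz and invariant under a common orthogonal map.

Let the coordinate pairs of $(x,y)$ be independent copies of a nondegenerate centred Gaussian pair. Given the two norms, the cosine $\xi$ has density proportional to $e^{\zeta\xi}$ relative to its law for independent directions. Here $\zeta=0$ exactly when the covariance is zero.

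Under that reference law, $\xi$ is symmetric, and $\xi^2$ has mean $1/q$. It is nonconstant because $q\ge2$. For $\zeta\ne0$, $\cosh(\zeta\xi)$ is strictly increasing in $\xi^2$. Hence $\mathbb E\psi\ge0$, with equality exactly at zero covariance. The covariance matrices of the probes lie in a fixed compact set of positive definite matrices. So $\mathbb E\psi$ is bounded away from zero when the covariance is.

Let $\Psi(s,s')$ be the sum of $\psi(r_a/\lambda,\gamma_u/\lambda)$ over all $t$ and all probes. Recall that $\lambda\in[1/M,M]$ is deterministic. By the claim, $\mathbb E\Psi=0$ if $s$ is the source, and $\mathbb E\Psi\ge c_1L$ if $s'$ is the source.

Each $\gamma_k$ enters boundedly many terms, so $\Psi$ is $C\sqrt L$-Lipschitz in $\Gamma$. On $\mathcal E$, its version $\hat\Psi$ computed from $\hat\Sigma$ and $\hat\gamma$ differs from it by at most $C\delta\sum_k(1+\|\gamma_k\|)$, summed over $O(L)$ vertices. As in the second step, comparing $\hat\Psi$ with $c_1L/2$ distinguishes the two cases, with error probability at most $e^{-cL}$ on $\mathcal E$.

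Set $L_0=C\log p$. Choose $s$ such that $\hat\Psi(s,s')\le c_1\operatorname{dist}(s,s')/2$ for all $s'$ at distance at least $L_0$. Output any valid orientation with source $s$.

By a union bound, with probability at least $1-C/p$ the following holds in every component. The true source qualifies, and no vertex at distance $L_0$ or more from it does.

By Lemma 5(c), some valid orientation with source $s$ then differs from $G$ in at most $\Delta^2L_0$ edges. Any edge that the output gets wrong is either wrong in that orientation, or becomes wrong after changing one group of Lemma 5(b). Its depth is therefore at most $\Delta^2(L_0+1)$. Since $q<q_0$, this proves (c). ∎

### A.3 Proof of Theorem 2

Constants may now depend on $\kappa$. Define $\rho>0$ by $\sinh^2\rho=\kappa$, so that $J=\log\cosh(\rho/2)$. Let $F$ be a ratio of two independent $\chi^2_q$ variables. For every $\rho>0$,

$$\frac{\cosh^{-q}(\rho/2)}{\pi eq}\le\mathbb P(F\ge e^\rho)=\mathbb P(F\le e^{-\rho})\le\cosh^{-q}(\rho/2).\tag{7}$$

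The upper bound is Chernoff's bound for $e^{-\rho}\chi_q'^2-\chi_q^2$. For the lower bound, $\frac12\log F$ has density proportional to $\cosh^{-q}y$, with normalizing integral at most $\pi$. Integrate over $[\rho/2,\rho/2+1/q]$.

#### First step: replacing $\hat T$ by $T$

There are at most $2^\Delta p$ pairs $(j,P)$. Fix one, and consider the vectors $\gamma_k$ with $k\in P\cup\{j\}$. The squared distance of each from the span of the others is distributed as $v\chi^2_{q-|P|}$ for some $v\ge M^{-2}$.

We have $\mathbb P(\chi_r^2\le\xi r)\le(e\xi)^{r/2}$ and $q\ge c\log p$. So, with probability tending to one, all these distances are at least $c\sqrt q$, and all $\|\gamma_k\|\le C\sqrt q$.

On this event $\|\sum a_k\gamma_k\|\ge c\sqrt q\,\|a\|$ for every $a$ supported on $P\cup\{j\}$. By Lemma 3, estimation changes the numerator and denominator of $T$ by factors $1\pm C\delta$, apart from a common scale. Thus $\hat T=(1\pm C\delta)T$ for all pairs. Note that $\delta=o(\eta)$ and $\eta\to0$.

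#### Second step: true families pass

Consider a family of $G$ with $k\ge1$ parents. (If $k=0$, then $T=1$.) The vector $b_j$ is independent of the parents' loadings, so $T=1+\chi_k^2/\chi^2_{q-k}$ with independent chi-squares. Chernoff's bound with parameter $(1-1/q)/2$ gives

$$\mathbb P(T\ge x)\le2q^{k/2}x^{-(q-k)/2}\qquad(x\ge1).$$

At $x=(1+\eta/2)p^{2/q}$, this is at most $Cp^{-1}q^{\Delta/2}e^{-c\sqrt q}=o(1/p)$. So all true families pass with probability tending to one.

#### Third step: exchanges fail, and part (a)

Consider an exchange of $G$ in a component whose contrasts are all at least $\kappa$. If it passes, then for large $p$,

$$T\le(1+o(1))e^{2J/(1+\varepsilon)}\le\cosh^2(\rho/2).$$

Let $x$ be the vector in the numerator of $T$. Let $y$ be its best linear predictor from $(\gamma_k)_{k\in P}$ under $\Omega$. Rescale both to have unit coordinate variance. By Lemma 4(c), their correlation is $(1-1/T_\infty)^{1/2}\ge\tanh\rho$. So $x+y$ and $x-y$ are independent, with variance ratio at least $e^{2\rho}$.

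On the other hand, $T\ge1/\sin^2\angle(x,y)$. Passing therefore forces $|\cos\angle(x,y)|\le\tanh(\rho/2)$, and so

$$2\langle x,y\rangle\le\tanh(\rho/2)\big(\|x\|^2+\|y\|^2\big),\qquad\text{that is,}\qquad\|x+y\|^2\le e^\rho\|x-y\|^2.$$

By (7), this has probability at most $e^{-qJ}\le p^{-1-\varepsilon}$. So all such exchanges fail with probability tending to one.

Work on the events of these three steps. If peeling produces a wrong orientation of any component, Lemma 4(b) shows that one of its exchanges is a true family. That exchange passes, so the orientation is discarded.

In a component with all contrasts at least $\kappa$, argue by induction that $V$ satisfies the hypothesis of Lemma 4(a) for $G$. A true sink of $V$ always qualifies for deletion. Every other candidate gives an exchange, which fails. So peeling finds the true orientation, and step 2 of the procedure keeps it.

#### Fourth step: parts (b) and (c)

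Given $(\Sigma,\Gamma,\mathbf H)$, the law of $\mathbf X$ does not depend on the graph. It is therefore enough to consider estimators that see $\Sigma$ and $\Gamma$.

For (b), take $\lfloor p/2\rfloor$ disjoint pairs. Give each pair the covariance of $Z_1=E_1$, $Z_2=Z_1+E_2$, with unit noise variances. Assign each pair one of two types by an independent fair coin:

- the edge is $1\to2$ and $\theta=(e^\rho,e^{-\rho})$, which has contrast $\sinh^2\rho=\kappa$;
- the edge is $2\to1$ and $\theta=(1,1)$.

Assumption 2 holds if $M\ge\max(3,e^\rho)$. In the coordinates $(u_1,u_2)$ of the first orientation, a pair supplies $q$ draws from $N(0,\operatorname{diag}(e^\rho,e^{-\rho}))$ or from $N(0,I)$.

The Bayes test compares $\|u_1\|^2/\|u_2\|^2$ with $e^\rho$. It errs with probability $\mathbb P(F\ge e^\rho)$. A $\kappa$-correct output shows the arrow $1\to2$ exactly on the pairs of the first type, so it identifies every coin. By (7), this has probability at most

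$$\Big(1-\frac{e^{-qJ}}{\pi eq}\Big)^{\lfloor p/2\rfloor}\longrightarrow0.$$

For (c), use the weight $\sqrt\kappa$ instead. Give both types the exposures $(e^a,e^{-a})$, where $2\sinh a=1+\kappa$. Both directions have $t=\kappa$ in (4), so both have contrast $\kappa$. Assumption 2 holds with $M=3$.

The two covariance matrices of $(u_1,u_2)$ have equal determinant, and $Q_{12}^2=\kappa/(1+\kappa)$. Their relative eigenvalues are therefore $e^{\pm\rho'}$, with

$$\cosh\rho'=\tfrac12\sum_{j,k}Q_{jk}^2\,\theta_j/\theta_k=1+\kappa(1+\kappa)/2.$$

After a linear change of coordinates, this is the previous testing problem with $\rho'$ in place of $\rho$. Finally, $\cosh^2(\rho'/2)=1+\kappa(1+\kappa)/4$. ∎

### A.4 Proof of Theorem 3

Again it suffices to consider the law of $\Gamma$. Suppose two members $G,G'$ of $\mathcal M$ have different parent sets exactly on the vertex set $A$. Lemma 2 gives

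$$\mathrm{KL}(\mathbb P_{G'}\|\mathbb P_G)=\frac q2\sum_{j,k}Q_{jk}^2\Big(\frac{\theta_j}{\theta_k}-1\Big)\le\frac q2|A|\Big(\frac{\max\theta}{\min\theta}-1\Big).\tag{8}$$

(a) Let $G'$ be obtained by a smallest move containing $e$. Then (8) is at most $M^2q\ell(e)$. Let $x'\ge1/2$ and $x$ be the probabilities, under $G'$ and $G$, of orienting $e$ as in $G'$. The data-processing inequality gives $\mathrm{KL}\ge x'\log(1/x)-\log2$. Hence $x\ge\frac14e^{-2\mathrm{KL}}$.

(b) Choose greedily at least $\nu/(2\Delta)$ vertex-disjoint covered edges. Reverse each according to an independent fair coin, which stays in $\mathcal M$ by Lemma 1. In the coordinates $u_j$ of $G$, the corresponding pairs are independent, and the law of each depends only on its own coin.

By the argument in (a), each coin has Bayes error at least $\frac18e^{-2M^2q}$. The best probability of identifying all coins is the product of the individual success probabilities. This gives the bound.

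(c) Take a complete binary tree of even height $L$, with $\Sigma_{jk}=4^{-\operatorname{dist}(j,k)}$. This covariance is Markov to every rooted orientation, with all weights equal to $1/4$. Absolute row sums give $\|\Sigma\|\le5/2$ and $\|\Sigma^{-1}\|\le2$. Let $\theta$ alternate between $1$ and $1+1/M$ by level. Assumptions 2 and 3 hold, since $M\ge10$.

Choose one leaf below each vertex of level $L/2$, and let the causal root be uniform among these $2^{L/2}$ leaves. Any two of the resulting DAGs differ in more than $L$ edges. So an estimate with at most $L/2$ wrong edges identifies the root.

By (8), all pairwise divergences are at most $(2L+1)/20$. Fano's inequality bounds the probability of identifying the root by

$$\frac{(2L+1)/20+\log2}{(L/2)\log2},$$

which is below $1/2$ for large $L$. Since $L\asymp\log p$, the claim follows. ∎
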